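# A Sharp Threshold for Weak Nash Equilibria in Random General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function approximation can reach a Nash equilibrium of a large Markov Game (MG) only if some compactly represented strategy is close to one. This paper asks whether such a strategy exists in a typical game. We study Garnets: deterministic turn-based MGs with $N\ge2$ players, $A$ actions, discount factor $\gamma$, random successors and Gaussian rewards. We prove that, for large $A$, they have a sharp phase transition at $\gamma\sqrt{\ln A}=0.6744\ldots$, the upper quartile of the normal law. Below the threshold, a lookahead of constant size plays a weak $\epsilon$-Nash equilibrium. Above it, a stationary strategy that stores $L$ trained bits and makes $q$ simulator calls per move needs $(L+q)q=\Omega(n)$, where $n$ is the number of states per player. In the infinite limit of these games, no measurable stationary strategy is then a weak $\epsilon$-Nash equilibrium for small $\epsilon$, and the Bellman residual loss is bounded away from zero. An explicit criterion shows that this already happens with five players, five actions and $\gamma=0.91$.

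## 1 Introduction

In a discounted Markov Decision Process (MDP), a good action can be found by looking a bounded number of steps ahead, however large the state space is (Kearns et al., 1999). The same holds in two-player zero-sum MGs. In these settings there is a short rule that turns the local structure of a state into a nearly optimal decision, and one can hope to learn it.

Pérolat et al. (2017) carried function approximation over to general-sum MGs. They introduced the weak $\epsilon$-Nash equilibrium, in which the gain from deviating is averaged over states and players. They bounded this gain by two Bellman residuals, and trained neural networks to minimize the residuals on small random turn-based games called Garnets. Their guarantee is useful when the function class contains a strategy with small loss. Whether a class smaller than a table does so, in a large typical game, was left open.

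The known obstructions come from specially built games. Value iteration may fail to converge (Kearns et al., 2000; Zinkevich et al., 2005). Stationary equilibria are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023). For the averaged notion, that hardness rests on the PCP-for-PPAD conjecture, of which a proof has recently been announced (OpenAI, 2026). With a continuum of states, Levy (2013) constructed a deterministic game without a stationary equilibrium. Closest to our negative result, Simon and Tomkowicz (2018, 2022) designed Bayesian games and colouring rules that have no measurable approximate solution. Work on random game trees has studied the law of the backward induction outcome (Arieli and Babichenko, 2016) and zero-sum recursions (Martin and Stasiński, 2020; Angel et al., 2026).

Our main contribution is to show that compact stationary equilibria fail to exist in *random* games, and to locate the point where they stop existing. The lower bound uses no complexity assumption. It allows mixed strategies, unlimited training on the whole game, and search at play time. To our knowledge, neither the threshold nor the non-existence result for random games was known.

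The proofs borrow several general ideas. Comparing two coupled copies of a tree recursion goes back to Derrida and Pomeau (1986) and to the endogeny theory of Aldous and Bandyopadhyay (2005). Interpolating between correlated instances across a forbidden distance is due to Gamarnik and Sudan (2017). Heavy queries and trained parameters are handled as in cryptography (Barak and Mahmoody, 2009; Impagliazzo and Kabanets, 2010; Coretti et al., 2018).

The paper is organized as follows. We define the games, then the two phases, and state the theorems. We next reduce both phases to the growth of one linear kernel, and draw the consequences for batch learning. The proofs are in the appendices.

## 2 Background

Fix $N\ge2$ players, indexed modulo $N$, a number $A\ge2$ of actions and $\gamma\in(0,1)$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $|\cdot|$ for the sup norm.

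**Garnets:** The game $\mathcal G_n$ has $N$ layers of $n$ states, and player $i$ controls layer $i$. Each action at a state of layer $i$ has a successor drawn uniformly from layer $i+1$, and a standard Gaussian reward vector in $\mathbb R^N$. All draws are independent and made once. The *row* of a state is the list of its successors and rewards. The measure $\mu$ is uniform on states.

This is an unstructured random model in the spirit of Archibald et al. (1995). The instances of Pérolat et al. (2017) differ: they have local transitions, structured rewards and randomly assigned controllers.

**The infinite Garnet:** As $n\to\infty$, the future of a typical state becomes a tree. The limit $\mathcal G_\infty$ is a single deterministic game. A state is a pair $(i,\omega)$, where $\omega$ puts a reward vector on every edge of the infinite rooted $A$-ary tree. Player $i$ chooses an edge at the root, its reward is paid, and the next state consists of $i+1$ and the subtree below that edge. Under $\mu$, the index $i$ is uniform and the rewards are independent standard Gaussians. Every action preserves $\mu$.

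**Values and best responses:** A stationary strategy $\pi$ is a measurable map from states to distributions over actions. Let $v^i_\pi$ be the discounted value of player $i$, and $v^{*i}_{\pi^{-i}}$ the value of that player's best response.

Let $Y_t(s)$ be the largest absolute reward in a row reachable from $s$ in exactly $t$ moves, and set
$$H=\sum_{t\ge0}\gamma^tY_t,\qquad H_J=\sum_{t>J}\gamma^tY_t .$$
All values are bounded by $H$. We have $\mathbb Ee^{uY_t}\le2NA^{t+1}e^{u^2/2}$ for $u>0$. Hölder's inequality with weights $(1-\gamma)\gamma^t$ then shows that $H$ has all exponential moments. Moreover $\mathbb EH_J\to0$. Both facts are uniform in $n\le\infty$. In $\mathcal G_\infty$ we discard the null set $\{H=\infty\}$.

## 3 Weak $\epsilon$-Nash Equilibria, Order and Chaos

**Definition 1** (Pérolat et al., 2017). A strategy $\pi$ is a weak $\epsilon$-Nash equilibrium if
$$\operatorname{Gap}(\pi)=\frac1N\sum_i\int\big(v^{*i}_{\pi^{-i}}-v^i_\pi\big)\,d\mu\le\epsilon .$$

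This is the $\mathcal L_1$ version of their definition. It is the least demanding one, so our lower bounds hold in every $\mathcal L_p$-norm.

**Definition 2.** An $(L,q)$-*scheme* for $\mathcal G_n$ consists of two procedures. The training procedure reads the whole game and returns $\theta\in\{0,1\}^L$. The playing procedure receives $\theta$ and a state $s$, adaptively reads at most $q$ rows of its choice, and returns $\pi(\cdot|s)$. Both are arbitrary measurable procedures, which may depend on $n$ and on a seed drawn once, independently of the game.

**Definition 3.** The triple $(N,A,\gamma)$ is *ordered* if:

- (a) $\mathcal G_\infty$ has a stationary strategy with zero gap, which is pure and unique up to null sets;
- (b) for every $\epsilon>0$ there is a $q$ such that, for all large $n$, some $(0,q)$-scheme has expected gap at most $\epsilon$.

It is *chaotic* if there are $\epsilon_0,c_0>0$ such that:

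- (a) every stationary strategy of $\mathcal G_\infty$ has gap at least $\epsilon_0$;
- (b) for every $n$, every $(L,q)$-scheme with $q\ge1$ and $(L+q)q\le c_0n$ has gap at least $\epsilon_0$ with probability at least $0.9$.

Define $z_*=0.6744\ldots$ by $\bar\Phi(z_*)=1/4$.

**Theorem 1.** *For every $N\ge2$ and $\delta_0>0$ there is an $A_0$ such that, for all $A\ge A_0$ and all $\gamma\in(0,1)$, the triple $(N,A,\gamma)$ is*

- *ordered if $\gamma\sqrt{\ln A}\le z_*-\delta_0$;*
- *chaotic if $\gamma\sqrt{\ln A}\ge z_*+\delta_0$.*

*Proof.* See Appendix C. ∎

The threshold does not depend on the number of players. In particular, at any fixed discount factor, two players with enough actions are in the chaotic phase. The next result gives explicit small parameters.

**Theorem 2.** *Let $N\ge4$, and set*
$$\rho=\Big(\sum_{j=0}^{N-1}\gamma^{2j}\Big)^{-1},\qquad c=\frac{2\arccos\rho}{\pi}\cdot\frac{A-1}{A+1}.$$
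*If $c+c^2+\dots+c^{N-2}>1$, then $(N,A,\gamma)$ is chaotic.*

*Proof.* See Appendix D. ∎

For $N=A=5$ and $\gamma\ge0.91$, we get $c>0.545$ and the sum exceeds $1$. The condition also holds for $N=5$, $A=6$ and $\gamma=0.9$.

## 4 Backward Induction in Random MGs

At a state controlled by player $i$, write a value vector as $x=(x_1,\dots,x_N)$, where $x_j$ is the value of player $i-j$. Thus $x_N$ belongs to the controller, and $x_1$ to the player who has just moved. Given vectors $x^1,\dots,x^A$ at the successors, one step of backward induction is
$$a^*=\arg\max_a\,(g_a+\gamma x_1^a),\qquad x_N=g_{a^*}+\gamma x_1^{a^*},\qquad x_j=h_{a^*,j}+\gamma x^{a^*}_{j+1}\quad(j<N).\tag{1}$$
Here $g_a$ is the controller's reward and the $h_{a,j}$ are the other rewards. We call $g_a+\gamma x_1^a$ the *score* of $a$. Let $\Psi p$ be the law of $x$ when the $x^a$ are i.i.d. with law $p$, independently of the rewards. Ties then have probability zero.

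**The stationary law:** Set $\beta=\gamma^N$ and $\sigma^2=\sum_{j<N}\gamma^{2j}=1/\rho$. Consider the equation
$$U\overset d=\max_{a\le A}\,(\sigma G_a+\beta U_a),\tag{2}$$
with independent standard Gaussians $G_a$ and copies $U_a$ of $U$. The supremum of $\sigma\sum_t\beta^tG_t$ over the rays of a Gaussian $A$-ary tree is a solution with all exponential moments. We denote it by $U$.

For $K\in\mathbb R$, let $p_j^K$ be the law of
$$\sum_{t=0}^{N-j-1}\gamma^th_t+\gamma^{N-j}K,$$
where the $h_t$ are independent standard Gaussians. Let $p_j$ be its mixture over $K\sim U$, and let $p_*=p_1\otimes\dots\otimes p_N$. Since $a^*$ ignores all coordinates but the first, $\Psi p_*=p_*$.

**Lemma 1.** *Suppose that laws $p^i$, indexed modulo $N$, satisfy $p^i=\Psi p^{i+1}$ and $\int e^{|x|}dp^i<\infty$. Then every $p^i$ equals $p_*$.*

*Proof.* See Appendix A. ∎

The law of the values is thus determined in both phases. The phases differ in whether the values themselves are determined by the rewards.

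**The damage kernel:** Run (1) twice with the same rewards. Give one successor the vector $x$ in the first copy and $x'$ in the second. Give the other successors i.i.d. vectors of law $p_*$, common to both copies. For $\zeta=(x,x')$, let $\mathsf D(\zeta,\cdot)$ be $A$ times the law of the resulting pair.

Explicitly, let $M$ be the best score among the other $A-1$ actions, and let $F\sim p_1\otimes\dots\otimes p_{N-1}$ be independent of $M$. A copy with vector $x$ *wins* if $g+\gamma x_1>M$, and its new vector is then
$$(h_1+\gamma x_2,\ \dots,\ h_{N-1}+\gamma x_N,\ g+\gamma x_1).$$
Otherwise its new vector is $(F,M)$. A *flip* occurs when exactly one copy wins.

Let $I_k$ be $A^k$ times the probability of a flip at step $k$, starting from $\zeta\sim p_*\otimes p_*$. For $R>1$, let
$$B=\{(x,x'):\ |x|<R,\ |x'|<R,\ |x_1-x_1'|>1\}.$$

**Proposition 1.**

- *(S) If $\sum_kI_k<\infty$, then $(N,A,\gamma)$ is ordered.*
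- *(U) If, for some $R$ and $k$, we have $\mathsf D^k(\zeta,B)\ge3$ for all $\zeta$ in the closure $\bar B$, then $(N,A,\gamma)$ is chaotic.*

*Proof.* See Appendix B. ∎

The constant $z_*$ has a simple interpretation. For large $A$, a successor is selected with probability roughly proportional to $e^{bx_1}$, where $b=\gamma\sqrt{2\ln A}$. When its controller changes action, the previous mover's reward $h$ is replaced by an independent $h'$. One change therefore causes about
$$\frac{\mathbb E|e^{bh}-e^{bh'}|}{\mathbb Ee^{bh}}=2-4\bar\Phi(b/\sqrt2)\tag{3}$$
changes one move earlier. This number crosses $1$ at $\gamma\sqrt{\ln A}=z_*$. The mechanism requires general-sum rewards: a switch between two actions of nearly equal value to the controller matters a great deal to someone else.

## 5 Consequences for the Batch Scenario

**Function approximation:** The training procedure of Definition 2 sees the whole game, so it can simulate any batch learner. Consider a network whose inputs are the index of the state and features computed from a bounded number of rows. In the chaotic phase, its parameters must occupy $\Omega(n)$ bits, even if a search of bounded size is run on top of it. This order is optimal for fixed $\epsilon$, because $\mathcal G_n$ has an exact stationary equilibrium (Fink, 1964) whose rounded probabilities fit in a table of $O(n)$ bits.

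With two-player zero-sum or common rewards on the same transitions, depth-$k$ search has expected gap tending to zero as $k\to\infty$, uniformly in $n$, for every $\gamma$.

**Bellman residuals:** Let $\mathcal T^i_\pi$ and $\mathcal T^{*i}_{\pi^{-i}}$ be the Bellman operators of the joint strategy and of the best response. The loss of Pérolat et al. (2017) is
$$f_p(\pi,v)=\frac1N\sum_i\Big(\|\mathcal T^{*i}_{\pi^{-i}}v^i-v^i\|^p_{\mu,p}+\|\mathcal T^i_\pi v^i-v^i\|_{\mu,p}^p\Big).$$

**Corollary 1.** *In the chaotic phase there is an $\epsilon_1>0$ such that, in $\mathcal G_\infty$, we have $f_p(\pi,v)^{1/p}\ge\epsilon_1$ for all $p\ge1$, all $\pi$, and all measurable $v$ with $|v|\le H$.*

*Proof.* Iterate each operator $J+1$ times, and bound a maximum over descendants by a sum. Since every action preserves $\mu$,
$$\epsilon_0\le\operatorname{Gap}(\pi)\le A^{J+1}f_1(\pi,v)+4\,\mathbb EH_J .$$
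Choose $J$ with $4\mathbb EH_J\le\epsilon_0/2$, and use $f_p^{1/p}\ge f_1/2$. ∎

**Bounded rewards:** Clipping the rewards to $[-b,b]$ changes every value by at most $\sum_t\gamma^t(Y_t-b)_+$, whose mean vanishes as $b\to\infty$. The non-existence of weak equilibria therefore persists with bounded rewards.

## 6 Conclusion

Random general-sum MGs have two phases. In one, the stationary equilibrium is essentially a local function of the state. In the other, even a weak equilibrium admits no compact rule, and none exists in the infinite limit. For many actions, the boundary is $\gamma\sqrt{\ln A}=z_*$.

The obstruction concerns stationary strategies. Players who share a clock can run backward induction from a common deadline, as in Kearns et al. (2000). Three questions remain open: whether two players with two actions become chaotic as $\gamma\to1$, what happens with randomly assigned controllers, and whether a tabular weak equilibrium of a chaotic Garnet can be computed in polynomial time.

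## A Proof of Lemma 1

We first show that each law $p$ in the family is a product. The argument is a two-copy coupling of the kind used for filter stability (Kleptsyna and Veretennikov, 2008).

Let $k$ be a multiple of $N$. Run (1) on a tree of height $k$ with i.i.d. leaves of law $p$. Let $X_0,\dots,X_k$ be the vectors along the selected path, from leaf to root, with coordinates now indexed by the players. Then $X_k\sim p$.

By symmetry among the $A^k$ paths, the law of this sequence has a density with respect to the autoregression
$$X_0\sim p,\qquad X_j=\gamma X_{j-1}+\xi_j,$$
where the $\xi_j$ are standard Gaussian vectors. The density is $A^k\prod_{j=1}^kf_j(X_j^{i_j})$. Here $i_j$ is the controller at height $j$, and $f_j\le1$ is the distribution function of the best rival score.

Take an independent copy $X'$, fix a player $i$, and set $d_j=|X^i_j-X'^i_j|$. Condition on $X_0$, on $X_0'$, on all coordinates of the other players, and on the unordered pairs $\{X^i_j,X'^i_j\}$. Only the signs $e_j$ of $X_j^i-X_j'^i$, for $j\ge1$, remain random. The factors $f_j$ do not depend on these signs, so their conditional law is proportional to
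$$\exp\Big(\frac\gamma2\sum_{j=1}^ke_{j-1}e_jd_{j-1}d_j\Big).$$
The products $e_{j-1}e_j$ are independent under this law. Hence the conditional mean of $e_k$ has absolute value $\prod_j\tanh(\gamma d_{j-1}d_j/2)$.

The density is at most $A^k$, so for a large constant $C$,
$$\mathbb P\Big(|X_0^i|+\sum_j|\xi^i_j|>Ck\Big)\le A^k\Big(\int e^{|x|}dp\Big)(2\sqrt e)^ke^{-Ck}\to0 .$$
Thus $\sum_jd_j\le2Ck/(1-\gamma)$ with probability tending to one. On that event, at least half of the products $d_{j-1}d_j$ are bounded by a constant, and the conditional mean of $e_k$ tends to zero.

Swapping $X^i_k$ and $X'^i_k$ therefore changes the law $p\otimes p$ by $o(1)$ in total variation. This change does not depend on $k$, so it is zero. Coordinate $i$ is thus independent of the others, and $p$ is a product.

On product laws, (1) acts coordinate by coordinate, so the last marginal of each $p^i$ solves (2). When (2) is iterated $k$ times, the terminal values affect the result by at most $\beta^k$ times a maximum of $A^k$ variables with an exponential moment. This tends to zero in probability, so the solution is $U$. The other marginals then follow from (1). ∎

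## B Proof of Proposition 1

### B.1 The stable case

In $\mathcal G_\infty$, put i.i.d. vectors of law $p_*$ at depth $k$ and run (1). Call the resulting root action $a_k$, and use independent terminal vectors for different $k$.

Two independent terminal families at depth $k$ give different root actions with probability at most $I_k$, as one sees by replacing the $A^k$ leaves one at a time. The depth-$k$ vectors obtained from depth $k+1$ form such a family. Hence $\mathbb P(a_k\ne a_{k+1})\le I_k$, and $a_k$ is almost surely eventually constant. By Kolmogorov's zero-one law, applied conditionally on the state, the limit is a function $\pi_*$ of the state.

The actions stabilize at every descendant as well, and $\gamma^k$ times the largest terminal value tends to zero. The computed values therefore converge to $v_{\pi_*}$, and $\pi_*$ is greedy for its own values at every descendant. So $v^i_{\pi_*}$ is a fixed point of the best response operator. Iterating that operator gives $v^{*i}_{\pi_*^{-i}}-v^i_{\pi_*}\le2H_J\to0$, and the gap is zero.

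Now let $\pi$ be any strategy with zero gap. It is greedy almost everywhere. The values at the successors are independent of the root rewards, so there are no ties, $\pi$ is pure, and $v_\pi$ satisfies (1). By Lemma 1, its depth-$k$ values are i.i.d. with law $p_*$. Thus $\mathbb P(\pi\ne a_k)\le I_k$, and $\pi=\pi_*$ almost everywhere.

For (b), let $\pi_k$ be the conditional law of $\pi_*$ given the controller and the first $k$ levels. Then $\pi_k\to\pi_*$ almost surely. The gap at a state, computed from the rewards at times $0,\dots,J$, is a continuous function of finitely many mixed actions. It is bounded by $2H$ and lies within $2H_J$ of the full gap. Hence $\operatorname{Gap}(\pi_k)\to0$.

The rule $\pi_k$ can be played in $\mathcal G_n$ with at most $A^k$ queries. With probability tending to one, the first $J+k+1$ levels below a uniform state form a tree. The same truncation therefore proves (b). ∎

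### B.2 A forbidden distance

Assume the hypothesis of (U) from now on. For a law $P$ on pairs, let $\Psi_2P$ be the law obtained by running (1) in two copies, with common rewards and i.i.d. successor pairs of law $P$. Set
$$d(P)=\int\min(1,|x-x'|)\,dP,\qquad d_*=d(p_*\otimes p_*).$$

**Lemma 2.** *There is a $d_0\in(0,d_*)$ with the following property. If $\delta\in[0,1]$ and the laws $P^i$ have both marginals $p_*$ and satisfy*
$$P^i=(1-\delta)\,\Psi_2P^{i+1}+\delta\,p_*\otimes p_*\qquad(i\bmod N),\tag{4}$$
*then $\max_id(P^i)\ne d_0$.*

*Proof.* We first claim that $\Psi_2^kP(B)\ge2P(B)$ whenever $P$ has marginals $p_*$ and $d(P)$ is small enough.

Fix a leaf of the tree of height $k$. Given that it holds the pair $\zeta$, let $\phi_P(\zeta)$ be the probability that the root pair is in $B$ and that no other leaf pair is in $B$. Summing disjoint events over the leaves gives
$$\Psi_2^kP(B)\ge\int_BA^k\phi_P\,dP .$$
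Suppose $d(P_m)\to0$ and $\zeta_m\to\zeta\in\bar B$. Then $P_m$ converges to the diagonal coupling of $p_*$, and $P_m(B)\le d(P_m)\to0$. The root pair is an almost surely continuous function of the leaves and rewards, and $B$ is open. Therefore
$$\liminf_mA^k\phi_{P_m}(\zeta_m)\ge\mathsf D^k(\zeta,B)\ge3 .$$
The claim follows from the compactness of $\bar B$.

Suppose now that (4) holds with $\max_id(P^i)=d_0$. Then $\delta\le d_0/d_*<1$. For small $d_0$, iterating (4) gives
$$P^i(B)\ge(1-\delta)^{A^k}\,\Psi_2^kP^{i+k}(B)\ge\tfrac32P^{i+k}(B).$$
By periodicity, $P^i(B)=0$ for all $i$. We show that this is impossible.

Some $P^i$ charges $\{x_j\neq x'_j\}$ for some $j$. If $j>1$, then $P^{i-1}$ charges $\{x_{j-1}\ne x'_{j-1}\}$, since both copies choose action 1 when $g_1$ is large. So we may assume $j=1$. The difference $x_1-x_1'$ has mean zero, and hence takes both signs.

Give successor 1 a positive difference and successor 2 a negative one. For a nonempty open set of rewards $(g_a)$, the first copy chooses action 1 and the second chooses action 2. The rewards $h_{1,1}$ and $h_{2,1}$ are independent. So, one layer up, $x_1-x_1'$ is unbounded in both directions.

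Repeat this step with a very large positive difference and a very large negative one. The rewards $g_1,g_2$ can then put $x_N,x_N'$ near any prescribed values, and the rewards $h$ do the same for the other coordinates. The law in the next layer up thus charges every open set, including $B$. ∎

### B.3 Strategies that read few rows

Let $v_J$ be the vector of expected discounted sums of the first $J$ rewards under $\pi$. At a state $s$ controlled by $i$, with successors $s_a$, set
$$Q_a=r^i(s,a)+\gamma v^i_J(s_a),\qquad\operatorname{reg}_J(s)=\max_aQ_a-\sum_a\pi(a|s)Q_a .$$
A deviation at the first move shows that
$$v^{*i}_{\pi^{-i}}(s)-v^i_\pi(s)\ge\operatorname{reg}_J(s)-2H_J(s).\tag{5}$$

**Lemma 3.** *There are $\eta\in(0,1)$ and $J_0$ such that, for every $J\ge J_0$, the following holds for some $\tau>0$. Fix at most $\tau n$ rows of $\mathcal G_n$ arbitrarily, and draw the others at random. If $\pi$ is computed by a fixed procedure that reads at most $q$ rows, where $1\le q\le\tau\sqrt n$, then for $s\sim\mu$,*
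$$\mathbb P\big(\operatorname{reg}_J(s)>\eta\big)\ge\eta .$$

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$, $J\to\infty$ and $\tau\le A^{-4J}$. Limits below are taken along this sequence. Note that $n\ge\tau^{-2}$, and that computing $v_J(s)$ reads at most $q'=A^J(q+1)$ rows.

*Removing heavy rows.* Call an unfixed row *heavy* if the computation of $v_J$ at a uniform state reads it with probability greater than $\tau/q'$. While a heavy row exists, reveal it and regard it as fixed.

The expected number of unfixed rows read is initially at most $q'$, and each step lowers it by at least $\tau/q'$ in expectation. So the expected number of steps is at most $q'^2/\tau\le4A^{2J}\tau n$. By Markov's inequality, some outcome has at most $17A^{2J}\tau n$ fixed rows, no heavy row, and $\mathbb P(\operatorname{reg}_J>\eta)\le4\eta$. Condition on this outcome.

With probability $1-o(1)$, the first $J+1$ levels below a uniform state contain no fixed row and no repeated state. The laws of $v_J$ are therefore tight, and in any limit $|x|$ is stochastically dominated by $H$. Also $v_J-v_{J-1}\to0$ in probability.

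*Two correlated games.* Build a second game by redrawing each unfixed row independently with probability $\delta$. Let $P_\delta^i$ be the joint law of $v_J(s)$ in the two games, for $s$ uniform in layer $i$. It is a polynomial in $\delta$, and $d(P^i_0)=0$.

The row of $s$ is unfixed with probability $1-o(1)$. If it is not redrawn, it gives common rewards and $A$ independent uniform successors, each evaluated in both games. If it is redrawn, it gives independent rewards and $2A$ independent successors, each evaluated in one game.

Treat these successors in turn. Couple the evaluation at each one with an evaluation that uses fresh copies of all unfixed rows. The two agree unless the fresh evaluation reads the row of $s$, or an unfixed row read for an earlier successor in either game. There are at most $2Aq'+1$ such rows. In each game, any one of them is read with probability at most $N\tau/q'$. So the coupling fails with probability $O(\tau)$. Up to this error, the evaluations at different successors are independent of each other and of the rewards at $s$.

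In particular, in each game the two best scores differ by more than $\sqrt\eta$ with probability $1-o(1)$. If also $\operatorname{reg}_J(s)\le\eta$, then $\pi$ gives the best action probability at least $1-\sqrt\eta$. By tightness, $v_J$ satisfies (1) in both games, up to an error that vanishes in probability, uniformly in $\delta$.

*Passing to the limit.* Take any sequence of values of $\delta$, and a subsequence along which $\delta$ and all $P^i_\delta$ converge. The maps $\Psi$ and $\Psi_2$ are weakly continuous, because ties have probability zero. By Lemma 1 the limiting marginals equal $p_*$, and so the limiting laws satisfy (4).

Taking $\delta=1$ shows that $d(P_1^i)\to d_*>d_0$. By continuity in $\delta$, we can therefore eventually choose $\delta$ with $\max_id(P^i_\delta)=d_0$. A limit along this choice contradicts Lemma 2. ∎

### B.4 The unstable case

Fix $J\ge J_0$ with $\mathbb EH_J\le\eta^2/160$ for all $n\le\infty$. Take $\tau$ from Lemma 3, and set $\epsilon_0=\eta^2/(4N)$.

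*Finite games.* Condition on the seed and fix a string $\theta$. If $c_0\le\tau^2$, then $q\le\tau\sqrt n$. Call a state *bad* if $\operatorname{reg}_J>\eta$. Testing a state reads at most $(A+1)q'$ rows.

Test $m=\lfloor\tau n/((A+1)q')\rfloor$ independent uniform states in turn. Before each test, apply Lemma 3 with the rows already read as the fixed rows. The probability of finding no bad state is at most $(1-\eta)^m$. For a game in which the fraction of bad states is at most $\eta/2$, that probability is at least $(1-\eta/2)^m$. Such games therefore have probability at most
$$\Big(\frac{1-\eta}{1-\eta/2}\Big)^m\le e^{-\eta m/2}.$$

Since $n/q\ge(L+q)/c_0$, a small enough $c_0$ gives $2^Le^{-\eta m/2}\le0.05$. So with probability at least $0.95$, every $\theta$ has more than a fraction $\eta/2$ of bad states. With probability at least $0.95$ we also have $\int H_J\,d\mu\le\eta^2/8$. On both events, (5) gives $N\operatorname{Gap}\ge\eta^2/2-\eta^2/4$, whichever $\theta$ is chosen. This proves (b).

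*The infinite game.* Given $\pi$, let $\pi_k$ be its conditional expectation given the controller and the first $k$ levels. Play $\pi_k$ in $\mathcal G_n$, apply Lemma 3, and let $n\to\infty$. In $\mathcal G_\infty$, the strategy $\pi_k$ then satisfies $\mu(\operatorname{reg}_J>\eta)\ge\eta$. Since $\pi_k\to\pi$ almost surely, $\pi$ satisfies $\mu(\operatorname{reg}_J\ge\eta)\ge\eta$. Inequality (5) proves (a). ∎

## C Proof of Theorem 1

We verify the two conditions of Proposition 1. Asymptotic notation refers to $A\to\infty$ with $N$ and $\delta_0$ fixed, and is uniform in $\gamma$. The letter $C$ denotes constants independent of $A$ and $\gamma$.

### C.1 Above the threshold

We begin with a Gaussian estimate.

**Lemma 4.** *Let $G,G'$ be standard Gaussians with correlation $\rho\in[0,1)$, and let $\alpha=\sqrt{(1-\rho)/(1+\rho)}$. The probability that exactly one of $G>t$ and $G'>t'$ holds is at least*
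$$\big(1-2\bar\Phi(\alpha\max(t,t'))\big)\big(\bar\Phi(t)+\bar\Phi(t')\big).$$

*Proof.* Assume $t\ge t'$. We have
$$\mathbb P(G>t,G'>t)=2\int_t^\infty\varphi(s)\bar\Phi(\alpha s)\,ds\le2\bar\Phi(\alpha t)\bar\Phi(t).$$
For $s\le t$ we also have $\mathbb P(G>t\mid G'=s)\le\bar\Phi(\alpha t)$. Together these give $\mathbb P(G>t,G'>t')\le\bar\Phi(\alpha t)(\bar\Phi(t)+\bar\Phi(t'))$, which implies the claim. ∎

We will use that $\varphi/\bar\Phi$ is increasing and lies in $[s,s+1]$ at each $s\ge0$.

**Location of the values:** Divide all rewards by $\sigma$, so that a stationary score is $S=G+\beta U$. Let $\ell=\sqrt{2\ln A}$, and define $u$ by $A\,\mathbb P(S>u)=\ell$. If $U^{(2)}$ is the second largest of $A$ scores, then
$$\mathbb P(U^{(2)}\le u)\le(1+\ell)(1-\ell/A)^{A-1}\le e^{-\ell/2}.\tag{6}$$
By (2) and Jensen's inequality, $\mathbb Ee^{\ell U}\le Ae^{\ell^2/2}(\mathbb Ee^{\ell U})^\beta$. Hence
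$$\mathbb Ee^{\ell U}\le e^{\ell^2/(1-\beta)}.\tag{7}$$

We claim that, whenever $p=\mathbb P(U>t)\ge e^{-\ell}$,
$$(1-\beta)t\le\ell+\frac{\ln(1/p)}\ell,\qquad u-\beta t\ge\ell-\frac2\ell\ln\frac{C\ell^2}p .\tag{8}$$
The first bound follows from (7) and Markov's inequality. For the second, set $s=u-\beta t$. The definition of $u$ gives $\ell\ge Ap\,\bar\Phi(s)$, which forces $s>0$. There is nothing to prove if $s>\ell$. If $s\le\ell$, then $\bar\Phi(s)\ge e^{-s^2/2}/(C\ell)$, so
$$\ell(\ell-s)/2\le(\ell^2-s^2)/2\le\ln(C\ell^2/p).$$

Set $x_0=8\ln\ell/\ell$. Subtract the two bounds in (8) at the quantiles $p=1/\ell$ and $p=e^{-\ell/4}$, and also apply (8) at $t=u$. This gives
$$\mathbb P(U>u+x_0)\le\frac1\ell,\qquad\mathbb P(U>u+1)\le e^{-\ell/4},\qquad|(1-\beta)u-\ell|\le x_0 .\tag{9}$$

**Standard laws:** Let $\mathcal W=[u,u+2]$. Call a law on pairs *standard* if the two vectors are independent and have, in either order, the laws
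$$p_1^{K_1}\otimes\dots\otimes p_N^{K_N}\qquad\text{and}\qquad p_1\otimes\dots\otimes p_{N-1}\otimes p_N^{K'},$$
with all parameters in $\mathcal W$.

Apply $\mathsf D$ to a standard law. The two scores are $G+\beta K_1$ and $G'+\beta U$, where $G,G'$ have correlation $\rho$. Keep only the flips for which $M\in[u,u+1]$ and both scores are at most $u+2$.

This event depends only on the first coordinates, on $g$ and on $M$. Condition on $M$ and on the winning score. If the first type of vector wins, the new law is standard. If the second type wins, write each of $p_2,\dots,p_{N-1}$ as a mixture of laws $p_j^K$, and keep only $K\in\mathcal W$. By (6) and (9), this costs a factor $1-O(e^{-\ell/4})$ and leaves a mixture of standard laws.

We now bound the mass that is kept. For $M\ge u$ we have $M-\beta K_1\ge\ell-3$. Set
$$\chi=1-2\bar\Phi(\alpha(\ell-3)),\qquad\kappa_1=A\,\mathbb E\big[\bar\Phi(M-\beta K_1);\ M\in[u,u+1]\big].$$
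For any interval $I$, symmetry gives $A\,\mathbb P(S>M,\ M\in I)=\mathbb P(U^{(2)}\in I)$. By Lemma 4, the flips with $M\in[u,u+1]$ thus have mass at least $\chi(\kappa_1+1-2e^{-\ell/4})$.

Requiring the first score to be at most $u+2$ removes mass at most $e^{3-\ell}\kappa_1$, since $\bar\Phi(t+1)\le e^{-t}\bar\Phi(t)$. For the second score, it removes at most $A\,\mathbb P(S>u+2)\le2e^{-\ell/4}$. We check below that $\chi>1/2$. So $\mathsf D$ maps every standard law to a measure that dominates a mixture of standard laws of total mass
$$\big(\chi-O(e^{-\ell/4})\big)(1+\kappa),\qquad\kappa=A\,\mathbb E\big[\bar\Phi(M-\beta u);\ M\in[u,u+x_0]\big]\le\kappa_1 .\tag{10}$$

**The mass (10) exceeds one:** Note that $\alpha\ge\gamma/\sqrt{2+\gamma^2}$. We distinguish two cases.

If $\gamma\ge\ell^{-1/2}$, then $\chi\ge1-e^{-\ell/7}$. By (6) and (9), we have $\kappa\ge\frac A2\bar\Phi(\ell+2x_0)\ge\ell^{-18}$. So (10) exceeds $1$.

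If $\gamma<\ell^{-1/2}$, then $\alpha(\ell-3)\ge(1-o(1))\gamma\sqrt{\ln A}$, and hence
$$\chi\ge1-2\bar\Phi(z_*+\delta_0/2)>\tfrac12 .$$
It suffices to show that $\kappa\ge1-o(1)$. For $M\in[u,u+x_0]$, the number $t=M-\beta u$ lies in $[0,\ell+1]$. So $\bar\Phi(t-y)\le e^{2\ell y}\bar\Phi(t)$ for $y\ge0$. Using Jensen's inequality, (7), (9) and $\beta\le1/\ell$, we get
$$\frac{\mathbb P(S>M\mid M)}{\bar\Phi(M-\beta u)}\le\mathbb Ee^{2\beta\ell(U-u)_+}\le\big(1+\mathbb Ee^{\ell(U-u)}\big)^{2\beta}\le(1+\ell^{16})^{2/\ell}=1+o(1).$$
Thus $\kappa\ge(1-o(1))\,\mathbb P(U^{(2)}\in[u,u+x_0])=1-o(1)$.

**Conclusion:** Fix $A$ and $\gamma$ for which (10) exceeds $1$. The parameters of standard laws are bounded, and the two first coordinates have independent Gaussian parts. So for large $R$, all standard laws give $B$ a mass bounded away from zero.

Start from any $\zeta\in\bar B$. Require a flip with $M\in\mathcal W$ and with the mixture parameters of $F$ in $\mathcal W$. Then require a flip won by the other copy, with the rival score and the winning score in $\mathcal W$. The result is a mixture of standard laws. Its mass is positive and continuous in $\zeta$, hence bounded below on $\bar B$. Therefore $\mathsf D^k(\zeta,B)$ grows exponentially in $k$, uniformly on $\bar B$, and (U) applies. ∎

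### C.2 Below the threshold

Let $\lambda>0$ solve $A\varphi(\lambda)=\lambda$. For large $A$ we have $1\le\lambda\le\sqrt{2\ln A}$, and $\lambda\to\infty$. Set $b=\lambda\gamma$ and $\nu=\sqrt\gamma$. Then $\nu\to0$, the number $b$ is bounded, and
$$\Gamma:=2-4\bar\Phi(b/\sqrt2)\le2-4\bar\Phi(z_*-\delta_0)<1 .$$

Subtract $\lambda$ from every controller's reward. This translates the values and changes no comparison. The variable $\hat g=\lambda g$ now has density
$$A^{-1}e^{-t-t^2/(2\lambda^2)}\le A^{-1}e^{-t}.\tag{11}$$
Multiply scores by $\lambda$, so that a score is $\hat g+y$ with $y=bx_1$. In this subsection, $M$ and $Z$ denote the maxima of $A-1$ and $A$ rescaled stationary scores. Under the stationary law, $x_N\overset d=Z/\lambda$ and $y\overset d=b'G+\beta Z$, where $b'=b(1+o(1))$.

**Moments:** By (11), $\mathbb P(Z>t)\le Ce^{-t}\,\mathbb Ee^{\beta Z}$. Integration and Jensen's inequality give $\mathbb Ee^{Z/2}\le C(\mathbb Ee^{Z/2})^\beta$, so $\mathbb Ee^{Z/2}\le C$.

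Let $\hat g_{\max}$ be the maximum of $A-1$ copies of $\hat g$. Its lower tail satisfies
$$\mathbb P(\hat g_{\max}\le-t)\le\begin{cases}\exp(1-e^{t/2}),&0\le t\le\lambda^2,\\2^{2-A}\,\mathbb P(\hat g\le-t),&t>\lambda^2.\end{cases}$$
Since $\mathbb Ee^{-2\hat g}=e^{4\lambda^2}\le A^8$, it follows that $\mathbb Ee^{-2\hat g_{\max}}\le C$. Now $M$ is at least the score of the action that attains $\hat g_{\max}$, and $Z$ dominates $M$. Hence
$$\mathbb Ee^{-2M}\le C\,\mathbb Ee^{-2\beta Z}\le C(\mathbb Ee^{-2M})^\beta ,$$
and so $\mathbb Ee^{-2M}\le C$.

In particular $\beta Z\to0$ in probability. By (11) and Fatou's lemma, for each $t$,
$$\mathbb P(M\le t)\le\exp(-e^{b^2/2-t})+o(1).$$
The moment bounds give uniform integrability, and therefore
$$\mathbb Ee^{-M+2\nu|M|}\le e^{-b^2/2}+o(1).\tag{12}$$
They also show that $\mathbb Ee^{|x_j|/2}\le C$ for every stationary coordinate. Thus $\mathbb Ee^{\nu|x_j|}=1+o(1)$.

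**A contracting function:** For a pair $(x,x')$, put $y=bx_1$, $y'=bx_1'$ and
$$w=\exp\Big(\nu\sum_{j\ge2}(|x_j|+|x_j'|)\Big),\qquad\Lambda_1=|e^y-e^{y'}|\,w,\qquad\Lambda_2=(e^y+e^{y'})\,w\sum_{j\ge2}|x_j-x_j'| .$$
Assume $\Delta=y-y'\ge0$, and let $t=\hat g+y-M$. Under $\mathsf D$, given $M$, the variable $t$ has density at most $e^{y-M-t}$. If $t<0$, both copies lose and the new $\Lambda_1,\Lambda_2$ vanish. Two cases remain.

*A flip: $0<t<\Delta$.* The new last coordinates are $(M+t)/\lambda$ and $M/\lambda$. The new weight is at most
$$e^{\nu(2|M|+t)}\cdot\exp\Big(\nu\gamma\sum_{j\ge3}|x_j|\Big)\cdot\exp\Big(\nu\sum_{2\le j<N}(|h_j|+|F_j|)\Big).$$
The last factor has mean $1+o(1)$. By (12), integrating the first factor over $t$ and $M$ gives at most $(1+o(1))e^{-b^2/2}(e^y-e^{y'})$.

The new first coordinates are independent of these factors. They equal $h_1+\gamma x_2$ and $h'+\gamma X$, where $h'$ is a fresh standard Gaussian and $X$ is a fresh stationary second coordinate. By (3), the mean of the new $|e^y-e^{y'}|$ is at most
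$$e^{b^2/2}\big(\Gamma+e^{b\gamma|x_2|}-1+o(1)\big)\le e^{b^2/2}(\Gamma+o(1))\,e^{\nu|x_2|}.$$
Here we used $e^{b\gamma s}-1\le(b\gamma/\nu)e^{\nu s}$ for $s\ge0$. Flips thus contribute at most $(\Gamma+o(1))\Lambda_1$ to $\mathsf D\Lambda_1$.

For $\Lambda_2$, the new $e^y+e^{y'}$ has mean at most $Ce^{\nu|x_2|}$. The new differences sum to at most
$$t+\sum_{2\le j<N}(|h_j|+|F_j|+\gamma|x_{j+1}|).$$
We have $\gamma se^{\nu\gamma s}\le Ce^{\nu s}$ and $\int_0^\Delta(1+t)e^{-(1-\nu)t}dt\le C(1-e^{-\Delta})$. So flips contribute at most $C\Lambda_1$ to $\mathsf D\Lambda_2$.

*Both copies win: $t>\Delta$.* The weight of the last coordinates is at most $e^{\nu(2|M|+2t-\Delta)}$, and its integral is at most $Ce^{y-(1-\nu)\Delta}$. The rewards $h_j$ are now common to the two copies. Hence the new $|e^y-e^{y'}|$ has mean at most
$$C\gamma\,|x_2-x_2'|\,e^{\nu(|x_2|+|x_2'|)},$$
and the new differences sum to $\gamma\sum_{j\ge3}|x_j-x_j'|+\Delta/\lambda$. Also $\Delta e^{-(1-\nu)\Delta}\le C(1-e^{-\Delta})$. This case therefore contributes at most $C\gamma\Lambda_2$ to $\mathsf D\Lambda_1$, and at most $C\gamma\Lambda_2+C\Lambda_1$ to $\mathsf D\Lambda_2$.

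**Conclusion:** Adding the cases gives
$$\mathsf D\Lambda_1\le(\Gamma+o(1))\Lambda_1+C\gamma\Lambda_2,\qquad\mathsf D\Lambda_2\le C\Lambda_1+C\gamma\Lambda_2 .$$
So $\Lambda=\Lambda_1+\nu\Lambda_2$ satisfies $\mathsf D\Lambda\le(\Gamma+o(1))\Lambda$. The mass of a flip is at most $C\Lambda$, and $\Lambda$ is integrable under $p_*\otimes p_*$. Hence $I_k$ decays geometrically, and (S) applies. ∎

## D Proof of Theorem 2

**One comparison:** Let $S,S'$ be two stationary scores that share the reward $g$ and are otherwise independent. We first show that
$$c':=A\,\mathbb P(S>M\ge S')\ge c .$$

Let $\vartheta=\arccos\rho$. For standard Gaussians with correlation $\rho$, the formula of Owen (1956) reads
$$\mathbb P(G>t\ge G')=\frac1{2\pi}\int_0^\vartheta e^{-t^2/(1+\cos v)}\,dv .$$
The integrand is nonincreasing in $v$, and $\vartheta=\pi/2$ is the independent case. So this probability is at least $(2\vartheta/\pi)\bar\Phi(t)(1-\bar\Phi(t))$.

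Fix a threshold $m$. Write $S=\sigma G+\beta U$, $p=\mathbb P(S>m)$ and $p_U=\mathbb P(S>m\mid U)$. By convexity of the variance and the bound just obtained,
$$\operatorname{Var}_g\mathbb P(S>m\mid g)\le\mathbb E_U\operatorname{Var}_g\mathbb P(S>m\mid g,U)\le\Big(1-\frac{2\vartheta}\pi\Big)\mathbb E[p_U(1-p_U)]\le\Big(1-\frac{2\vartheta}\pi\Big)p(1-p).$$
The left side equals $p(1-p)-\mathbb P(S>m\ge S')$. Hence $\mathbb P(S>m\ge S')\ge(2\vartheta/\pi)p(1-p)$.

At $m=M$, the variable $1-p$ is the maximum of $A-1$ uniform variables. So $A\,\mathbb E[p(1-p)]=(A-1)/(A+1)$, which proves $c'\ge c$.

**Sequences of flips:** Start from $\zeta\in\bar B$. Take a word $e\in\{1,2\}^k$ whose runs of equal letters have length at most $N-2$, and in which $e_1$ is the copy with the larger first coordinate. Consider the event that every step $t$ is a flip won by copy $e_t$. These events are disjoint for different words.

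A flip replaces all coordinates of the loser, except the controller's, by fresh stationary ones. For $t\ge N$, the controller at step $t$ did not move during the preceding $N-1$ steps, and each copy lost at least one of those steps. That player's two values, computed along the word, are therefore independent with law $p_1$. They are built from variables that enter no other comparison.

So the conditions at steps $t\ge N$ are independent of each other and of the earlier ones, and each has probability $c'/A$. The first $N-1$ conditions hold with positive probability, because after a flip the two first coordinates have independent Gaussian parts. That probability is continuous in $\zeta$, hence bounded below on $\bar B$.

For $k\ge2N$, the conditional law of the final pair depends only on the last $N$ letters. There are finitely many such laws, none depends on $\zeta$ or $R$, and each charges $\{|x_1-x'_1|>1\}$. Choose $R$ so that each charges $B$. Then, for some $\varepsilon>0$ and all $\zeta\in\bar B$,
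$$\mathsf D^k(\zeta,B)\ge\varepsilon\,c^k\,n_k ,$$
where $n_k$ is the number of compositions of $k$ into parts of size at most $N-2$.

The positive sequence $a_k=c^kn_k$ satisfies $a_k=\sum_{j=1}^{N-2}c^ja_{k-j}$. It therefore tends to infinity when $\sum_{j=1}^{N-2}c^j>1$, and (U) applies. ∎
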